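# On the Value of Capacity in Weak-to-Strong Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

In Weak-to-Strong Generalization (W2SG), a pre-trained student outperforms the weak model that supervises it. Yao et al. analyze this effect on spiked Gaussian data, where pre-training extracts one principal component and helps only above a detectability threshold. Their strong model has no more parameters than their weak one. We determine what a larger model can gain. Pre-training may be any algorithm that compresses $\alpha d$ samples in dimension $d$ into $Rd^2$ nats before the supervisor is known, and the student may be any function of this checkpoint and the supervisor. For every $R>0$ and every spike strength, we give the limiting optimal error as a variational formula in spherical integrals. The key step shows that a single affine layer, applied to the supervisor, is an optimal checkpoint. At distance $t$ from the threshold and for $R\le1$, the gain over PCA has order $R/(t^2+R^{2/3})$. Near the threshold we find its leading constant. At the threshold it is an explicit multiple of $R^{1/3}$, and an explicit scaling function describes how capacity rounds the phase transition.

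## 1 Introduction

Burns et al. [1] observed that large pre-trained models, fine-tuned on labels from a small model, often become more accurate than that model. Two features distinguish the student in these experiments: it is well pre-trained, and it is large.

Yao et al. [2] isolate the first feature. Their inputs have covariance $I+\lambda vv^\top$, the spike $v$ is correlated with the ground truth, and pre-training returns the top sample eigenvector. They require the spike to be detectable, and they report a phase transition along the pre-training of language models. Size plays no role in their theory, since the student and the supervisor are both single vectors. This leaves a natural question:

> *If pre-training may store whatever it likes, subject only to a size budget, by how much can the student beat its supervisor?*

The question is nontrivial because of the order of events. Below the threshold, the corpus alone yields no estimate of the spike. Combined with a supervisor, however, it becomes informative. Pre-training must therefore decide what to keep before it sees the supervisor that will make it useful.

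We first determine the optimal trade-off between size and error over all pairs of pre-training and fine-tuning algorithms (Theorem 3.4). The proof replaces an arbitrary student by its average Jacobian, and shows that this matrix reveals little more about the corpus than the checkpoint did (Theorem 3.3).

We then evaluate the trade-off near the onset of W2SG (Theorem 4.1 and Corollary 4.2). There it is optimal, to leading order, to keep many eigenvectors at low precision. Any positive $R$ gives a strict improvement over PCA, even when the spike is undetectable.

## 2 Related Work

Theories of W2SG explain the gain through misfit [3], early stopping and regularization in random feature models [4, 5], or the elicitation of pre-trained features [6]. Yao et al. [2] build on the analysis of PCA initialization by Jones-McCormick et al. [7]. These works study specified students.

The closest work on size is by Njaradi et al. [8]. They compute the exact risk of regression on the top principal components of a spiked corpus and optimize the number of components. They do not bound other encodings or other learners. Monasson and Villamaina [9] showed by a replica calculation that non-leading eigenvectors are informative about the spike when prior knowledge is available. Without a size constraint, Bayes-optimal errors with side information are known [10, 11].

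Our problem is a remote version of Wyner–Ziv coding [12]. Existing bounds on the memory or memorization needed for PCA [13, 14] concern other tasks and give orders of magnitude. To our knowledge, neither an exact trade-off at positive rate nor its critical behavior was known. Appendix A credits the proof techniques.

## 3 Theoretical Insights

Information is measured in nats, and $\operatorname{tr}_d=\frac1d\operatorname{tr}$. A *Gaussian vector* has law $\mathcal N(0,I/d)$. Unless stated otherwise, $o(1)$ refers to $d\to\infty$.

### 3.1 Problem Setting

**Data Distribution.** The spike $v$ is uniform on $\mathbb S^{d-1}$. The corpus $X$ consists of $N$ independent samples from $\mathcal N(0,I+\lambda vv^\top)$.

As in [2], $\rho$ is the correlation of the ground truth $v_*$ with $v$, and $\gamma$ is its correlation with the supervisor $v_{\rm weak}$. We also need the correlation $s$ between $v$ and $v_{\rm weak}$. It equals $\rho\gamma$ when the supervisor's error is unrelated to the spike. With independent Gaussian vectors $\xi,\xi'$, set

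$$v_{\rm weak}=sv+\sqrt{1-s^2}\,\xi,\qquad v_*=\gamma v_{\rm weak}+a(v-sv_{\rm weak})+a_0\xi',$$

where $a=(\rho-\gamma s)/(1-s^2)$ and $a_0^2=1-\gamma^2-a^2(1-s^2)$. The three vectors asymptotically have unit norms and the prescribed inner products.

**Model Entities.** A *checkpoint of rate $R$* is a discrete, possibly randomized, function $M$ of $X$ with entropy $H(M)\le Rd^2$. A *student* is any function $w(M,v_{\rm weak})\in\mathbb R^d$. Giving the student $v_{\rm weak}$ models unlimited queries to the supervisor. The student has no other access to the data distribution, so any improvement is due to the checkpoint.

**W2SG Gain.** We measure error by $\mathbb E\|w-v_*\|^2$, as in [2, Theorem 3.5]. The optimally rescaled supervisor has error $1-\gamma^2$, so we define

$$\mathsf{Gain}_d(R)=1-\gamma^2-\inf_{M,w}\mathbb E\|w-v_*\|^2.$$

Put $\sigma^2=(1-s^2)/s^2$ and $y=v_{\rm weak}/s=v+\sigma\xi$. The best student is the conditional mean of $v_*$. Hence

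$$\mathsf{Gain}_d(R)=a^2\Big(1-s^2-\inf_M\operatorname{mmse}(M)\Big),\qquad \operatorname{mmse}(M)=\mathbb E\big\|v-\mathbb E[v\mid M,y]\big\|^2. \tag{1}$$

**Assumption 3.1.** The parameters $\lambda>0$, $s\in(0,1)$, $\rho$ and $\gamma$ are fixed, with $a\ne0$ and $a_0^2\ge0$. As $d\to\infty$, $N/d\to\alpha\in(0,\infty)$.

### 3.2 What the Corpus Knows about the Spike

Define

$$t=\lambda\sqrt\alpha-1,\qquad \beta^2=\frac{(\alpha\lambda^2-1)_+}{\alpha\lambda^2+\lambda},\qquad m=1-\beta^2 .$$

The detectability threshold is $t=0$, and $\beta^2$ is the limiting squared overlap of the top sample eigenvector with $v$ [15, 16]. (The denominator in [2] reads $\alpha\lambda^2+1$, which agrees when $\lambda=1$.)

Let $\nu$ be the Marchenko–Pastur law with mean $1$ and ratio $1/\alpha$. Write $q_0=(1+\alpha^{-1/2})^2$ for its upper edge and $q$ for its nonincreasing quantile function. The rest of the spike is spread over the other eigenvectors according to the profile

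$$D(x)=\frac{1+\lambda}{t^2+\alpha\lambda\,(q_0-q(x))},\qquad 0<x<1,$$

which has total mass $m$. The density of $\nu$ vanishes like a square root at $q_0$. Therefore, uniformly for $\alpha$ in compact subsets of $(0,\infty)$,

$$q_0-q(x)\asymp x^{2/3},\qquad D(x)\asymp (t^2+x^{2/3})^{-1}. \tag{2}$$

Let $O=(o_1,\dots,o_d)$ be a uniformly chosen eigenbasis of the sample covariance, ordered by decreasing eigenvalue. For the analysis, orient $o_1$ so that $\langle o_1,v\rangle\ge0$. Set

$$D_j=d\int_{(j-1)/d}^{j/d}D,\qquad \mathbf D=\operatorname{diag}(D_j),\qquad S=O\mathbf DO^\top .$$

The matrix $S$ can be computed during pre-training, and $\operatorname{tr}_dS=m$.

**Lemma 3.2** (Proved in Appendix B.1). *The matrix $O$ is Haar distributed. For any checkpoint $M$, one can construct a Gaussian vector $g$, independent of $(O,M)$, such that $v'=\beta o_1+O\mathbf D^{1/2}g$ satisfies $\mathbb E\|v-v'\|^2\to0$.*

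### 3.3 The Exact Value of Capacity

For symmetric $A$, the affine estimate $\beta o_1+A(y-\beta o_1)$ has the following error in this Gaussian surrogate:

$$L(A,S)=\operatorname{tr}_d\big[(I-A)^2S+\sigma^2A^2\big].$$

In an eigenbasis of $A$, with eigenvalues $u_i$, this is the average of $(1-u_i)^2S_{ii}+\sigma^2u_i^2$. Thus clipping the eigenvalues to $[0,1]$ never increases $L$.

A checkpoint could encode much more than a matrix, and a student could be highly nonlinear. Our first theorem shows that neither freedom helps.

**Theorem 3.3** (Proved in Appendix B.2). *For any sequence of checkpoints of rate $R$, there are random symmetric matrices $0\preceq A\preceq I$ with*

$$I(O;A)\le Rd^2+o(d^2),\qquad \mathbb E\,L(A,S)\le\operatorname{mmse}(M)+o(1).$$

To state the resulting formula, let $b$ be a bounded function on $(0,1)$. Let $B_d$ be deterministic symmetric matrices with bounded norms whose spectral distributions converge to the law of $b$. The *spherical integral*

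$$\mathcal I(b,D)=\lim_{d\to\infty}d^{-2}\log\mathbb E\exp\big(d\operatorname{tr}(B_dO\mathbf DO^\top)\big)$$

exists and depends only on the two limiting laws. For bounded $D$, this is the theorem of Guionnet and Zeitouni [17], who also give a variational expression for it. It extends to $t=0$ by truncation, since replacing $D$ by $\min(D,K)$ changes the normalized logarithm by at most $\|B_d\|\int(D-K)_+$.

For $\zeta>0$ and $R>0$, define

$$\Psi(\zeta)=\inf_{u:(0,1)\to[0,1]}\Big\{\zeta\sigma^2\!\int_0^1u^2-\mathcal I\big(-\zeta(1-u)^2,D\big)\Big\},\qquad \mathcal E(R)=\sup_{\zeta>0}\frac{\Psi(\zeta)-R}{\zeta}.$$

**Theorem 3.4** (Proved in Appendix B.3). *Under Assumption 3.1, for every $R>0$,*

$$\mathsf{Gain}(R):=\lim_{d\to\infty}\mathsf{Gain}_d(R)=a^2\big(1-s^2-\mathcal E(R)\big).$$

*The limit is attained by checkpoints consisting of the rounded top eigenvector and one symmetric matrix. The student orients the eigenvector using the supervisor and then applies an affine map to $v_{\rm weak}$.*

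**Remark.** The function $u$ describes the spectrum of the stored matrix. The spherical integral accounts for the cost of aligning its eigenvectors with those of the corpus. The theorem holds below, at and above the threshold.

## 4 How Capacity Enables W2SG

### 4.1 A Scaling Law in Capacity

Keeping only the top eigenvector corresponds to a scalar matrix $A$. The best scalar gives the error $\mathcal E_{\rm PCA}=m\sigma^2/(m+\sigma^2)$. To describe the improvement on it, put

$$\chi=\frac{\sigma^4}{(m+\sigma^2)^2},\qquad \Phi(R)=\max\Big\{\int_0^1D\,(1-e^{-2r}):\ r\ge0,\ \int_0^1r\le R\Big\}.$$

This is the classical reverse water-filling problem [18]. Its maximizer is $r=\frac12\log_+(D/\theta)$, with $\theta$ chosen so that $\int r=R$. One can read $r(x)$ as the number of nats per coordinate spent on eigenvector number $xd$.

**Theorem 4.1** (Proved in Appendix B.4). *Fix $\lambda$, $s$ and a compact range of $\alpha$ in $(0,\infty)$. There are $c,C>0$ such that for all such $\alpha$ and all $0<R\le1$, with $\ell=t^2+R^{2/3}$,*

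$$c\,\frac R\ell\le\mathcal E_{\rm PCA}-\mathcal E(R)\le C\,\frac R\ell,\qquad \left|\frac{\mathcal E_{\rm PCA}-\mathcal E(R)}{\chi\,\Phi(R)}-1\right|\le C\ell^{1/4}.$$

In particular, $\mathsf{Gain}(R)>0$ for all $\alpha,R>0$. A detectable spike is therefore unnecessary once the checkpoint has quadratic size.

### 4.2 W2SG across the Threshold

For $\tau\in\mathbb R$, define $h=h(\tau)>0$ and $F(\tau)$ by

$$\int_0^h\frac{3z^4}{\tau^2+z^2}\,dz=1,\qquad F(\tau)=h+\tau\Big(\frac\pi2+\arctan\frac\tau h\Big)-\frac{h^3}{3(\tau^2+h^2)}.$$

**Corollary 4.2** (Proved in Appendix B.5). *Put $\varepsilon=\big(\frac{9\pi}2(1+\lambda)^2R\big)^{1/3}$. Let $R\to0$, varying $\alpha$ so that $t=\tau\varepsilon$ with $\tau$ fixed. Then*

$$\mathsf{Gain}(R)\sim\frac{2a^2(1-s^2)^2}{\pi(1+\lambda)}\,\varepsilon\,F(\tau).$$

*In particular, at the threshold $\alpha\lambda^2=1$,*

$$\mathsf{Gain}(R)\sim a^2(1-s^2)^2\left(\frac{32R}{3\pi^2(1+\lambda)}\right)^{1/3}.$$

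**Remark 1.** At the threshold, the top $\kappa d$ eigenvectors span a fraction of order $\kappa^{1/3}$ of the spike, but only a fraction $\kappa$ of the supervisor's noise. Within their span, the weak supervisor is nearly exact. The water-filling solution keeps about $3Rd$ eigenvectors, at an average of one third of a nat per coordinate.

**Remark 2.** PCA corresponds to replacing $F(\tau)$ by $\pi\tau_+$, which has a kink at $0$. In contrast,

$$F(\tau)=\tfrac23+\tfrac\pi2\tau+2\tau^2-\tfrac\pi3|\tau|^3+O(\tau^4).$$

Capacity thus spreads the transition over a window of width of order $R^{1/3}$. In the scaling limit, the kink becomes a jump in the third derivative.

## 5 Conclusion

In the spiked model, the best achievable W2SG gain is an exactly characterized function of checkpoint size, and one affine layer attains it. For small budgets, the gain over PCA is linear in the budget away from the detectability threshold and grows as its cube root at the threshold. Capacity is therefore most valuable where W2SG first emerges.

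## Impact Statement

This work is theoretical. It suggests that the point at which W2SG appears during pre-training can depend on model size as well as on the data. It provides no guarantee for deployed systems.

## Limitations

The general formula is variational, and we evaluate its leading constant only near the threshold. The optimal encoder searches an exponentially large codebook and may randomize between code lengths. We measure parameter error rather than prediction risk, and we report no experiments.

Unlike the algorithm of [2], our student receives no fresh spiked inputs, which would act as a second, uncompressed corpus. We do not determine the exact trade-off when both sources are present.

## References

[1] C. Burns et al. Weak-to-strong generalization: Eliciting strong capabilities with weak supervision. ICML, 2024.

[2] W. Yao et al. On the blessing of pre-training in weak-to-strong generalization. arXiv:2605.05710.

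[3] M. Charikar, C. Pabbaraju, K. Shiragur. Quantifying the gain in weak-to-strong generalization. NeurIPS, 2024.

[4] M. Medvedev et al. Weak-to-strong generalization even in random feature networks, provably. ICML, 2025.

[5] D. Wu, L. Chen, T. Misiakiewicz, M. Mondelli. Improved scaling laws via weak-to-strong generalization in random feature ridge regression. arXiv:2603.05691.

[6] R. Awano, T. Suzuki. The mechanism of weak-to-strong generalization: Feature elicitation from latent knowledge. arXiv:2605.12908.

[7] T. Jones-McCormick, A. Jagannath, S. Sen. Provable benefits of unsupervised pre-training and transfer learning via single-index models. ICML, 2025.

[8] V. Njaradi, C. Dominé, R. Swanson, M. Mondelli, A. Saxe. Optimal representation size: High-dimensional analysis of pretraining and linear probing. arXiv:2605.20105.

[9] R. Monasson, D. Villamaina. Estimating the principal components of correlation matrices from all their empirical eigenvectors. arXiv:1503.00287.

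[10] M. Lelarge, L. Miolane. Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. CAMSAP, 2019.

[11] G. Reeves. Information-theoretic limits for the matrix tensor product. arXiv:2005.11273.

[12] A. Wyner, J. Ziv. The rate-distortion function for source coding with side information at the decoder. IEEE Trans. Inf. Theory, 1976.

[13] E. Price, Z. Xun. Spectral guarantees for adversarial streaming PCA. arXiv:2408.10332.

[14] V. Feldman, X. Lyu, K. Talwar. Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. arXiv:2612.46744.

[15] D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. Statistica Sinica, 2007.

[16] N. Noiry. Spectral measures of spiked random matrices. arXiv:1903.11731.

[17] A. Guionnet, O. Zeitouni. Large deviations asymptotics for spherical integrals. J. Funct. Anal., 2002; addendum, 2004.

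[18] T. Cover, J. Thomas. *Elements of Information Theory*. Wiley, 2006.

[19] F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. J. Funct. Anal., 2000.

[20] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.

[21] M. Payaró, D. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. IEEE Trans. Inf. Theory, 2009.

[22] A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. IEEE Trans. Inf. Theory, 2022.

[23] Y. Polyanskiy, Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. IEEE Trans. Inf. Theory, 2016.

[24] OpenAI. Posterior replicas and conditional information in Gaussian regression. Preprint, github.com/openai/math, 2026.

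[25] A. Maillard, F. Krzakala, M. Mézard, L. Zdeborová. Perturbative construction of mean-field equations in extensive-rank matrix factorization and denoising. J. Stat. Mech., 2022.

# Appendix

## A More Related Work and Discussion

Several devices in our proofs come from earlier work. Perturbing the signal-to-noise ratio to control a posterior covariance is standard in Eldan's stochastic localization; see [22]. The stability of Gaussian-channel information under small transport is studied in [23]. Approximating a mean by a few samples is Maurey's empirical method. Posterior replicas give memory lower bounds for regression in [24], and spherical integrals describe extensive-rank denoising in [25]. Lemma B.1 follows Shannon's random coding argument.

The step we believe to be new is the use of sampled Jacobians to reduce an arbitrary compressed estimator to an affine one at no cost in rate.

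## B Theoretical Appendix

### B.1 Proof of Lemma 3.2

Let $\mu_1\ge\dots\ge\mu_d$ be the sample eigenvalues and let $\omega=O^\top v$. Relative to isotropic data with an independent uniform $v$, the joint law has density proportional to

$$\exp\Big(\frac{N\lambda}{2(1+\lambda)}\sum_j\mu_j\omega_j^2\Big). \tag{3}$$

Under the reference law, $O$ is Haar and independent of $(\mu,\omega)$. Neither the tilt (3) nor the orientation of $o_1$ changes this.

The sample covariance is sufficient for $v$. Hence, given $\mu$, the vector $\omega$ is independent of $(O,M)$. It therefore suffices to couple $\omega$ with $\beta e_1+\mathbf D^{1/2}g$, where $g$ is independent of $\mu$.

We use the following result [16, Proposition 4, rescaled]. The measure $\sum_j\omega_j^2\delta_{\mu_j}$ converges weakly in probability. Its limit has density $(1+\lambda)/(t^2+\alpha\lambda(q_0-z))$ with respect to $\nu(dz)$, together with an atom of mass $\beta^2$ beyond $q_0$ when $t>0$.

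Classically, the empirical law of the $\mu_j$ tends to $\nu$, $\mu_2\to q_0$, and $\mu_1$ has a finite limit. Consequently, in probability,

$$\omega_1\to\beta,\qquad\sum_{2\le j\le xd}\omega_j^2\to\int_0^xD\quad(0<x\le1). \tag{4}$$

For indices in the kernel of the sample covariance, (4) also uses the uniform choice of basis.

Fix a rational $x_0\in(0,1)$ and an integer $n$ with $nx_0\in\mathbb N$. Split the indices $j>x_0d$ into consecutive blocks $J$ of size $d/n+O(1)$. Let $w_J$ be the range of the eigenvalues in $J$, so that $\sum_Jw_J\le\mu_1$.

Condition on $\mu$ and on the norms $\|\omega_J\|$. The directions of the $\omega_J$ are then independent. By (3), each has log-density oscillating by at most $Cd\|\omega_J\|^2w_J$. This bounds its relative entropy from the uniform law.

The uniform law on $\mathbb S^{k-1}$ satisfies $W_2^2\le2\,\mathrm{KL}/(k-2)$ [19]. We can therefore replace the directions by independent uniform ones, at total conditional mean squared cost at most

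$$\min\Big(4,\ Cn\mu_1\max_J\|\omega_J\|^4\Big).$$

By (4), the expectation of this cost is at most $CD(x_0)^2/n+o(1)$.

Multiply the new directions by independent radii of law $\chi_{|J|}/\sqrt d$ to obtain the blocks $g_J$. Draw the other coordinates of $g$ independently. Then $g$ is a Gaussian vector independent of $\mu$.

By (4), each modified block of $\omega$ is within $o(1)$ in $L^2$ of $\bar D_J^{1/2}g_J$, where $\bar D_J$ is the block average of the $D_j$. Replacing $\bar D_J$ by $D_j$ in every block has mean squared cost at most $D(x_0)/n+o(1)$, by monotonicity. The indices $j\le x_0d$ cost at most $2\int_0^{x_0}D+o(1)$. Let $n\to\infty$ and then $x_0\to0$, and diagonalize. ∎

### B.2 Proof of Theorem 3.3

For $z\in\{v,v'\}$ and $\eta>0$, let $e_z(\eta)$ be the least mean squared error of $z$ given $M$ and $Y=z+\eta^{-1/2}\xi$. This function is nonincreasing and at most $1$. The Gaussian-channel identities [20, 21], applied conditionally on $M$, state that

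$$I(z;Y\mid M)=\frac d2\int_0^\eta e_z,\qquad e_z'(\eta)=-d\,\mathbb E\|\operatorname{Cov}(z\mid M,Y)\|_F^2. \tag{5}$$

**Step 1: Passing to the surrogate.** For $\eta'>\eta$, the observation $v+\eta^{-1/2}\xi$ can be realized as the sum of

$$v'+\eta'^{-1/2}\xi_1\qquad\text{and}\qquad v-v'+(\eta^{-1}-\eta'^{-1})^{1/2}\xi_2,$$

with independent Gaussian vectors $\xi_1,\xi_2$. By Lemma 3.2, the second channel carries $o(d)$ nats. Information is subadditive over channels with independent noise, so

$$\int_0^\eta e_v\le\int_0^{\eta'}e_{v'}+o(1).$$

Exchange $v$ and $v'$, and let $\eta'\downarrow\eta$. This shows that $\int_0^\eta(e_v-e_{v'})\to0$ for every $\eta$.

Fix $\delta>0$ and put $\eta_0=\sigma^{-2}$. Averaging over $[\eta_0,\eta_0+\delta]$ gives $e_{v'}(\eta_0+\delta)\le e_v(\eta_0)+o(1)$. By the mean value theorem, some $\eta_1\in[\eta_0+\delta,\eta_0+2\delta]$, possibly depending on $d$, satisfies

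$$e_{v'}(\eta_1)\le\operatorname{mmse}(M)+o(1),\qquad|e_{v'}'(\eta_1)|\le1/\delta. \tag{6}$$

**Step 2: Affine projection.** Let $Y=v'+\eta_1^{-1/2}\xi$ and $\varphi_M(Y)=\mathbb E[v'\mid M,Y]$. Write $L_1$ for $L$ with $\sigma^2$ replaced by $1/\eta_1$.

Differentiating Bayes' formula gives the symmetric Jacobian $\nabla\varphi_M=\eta_1d\operatorname{Cov}(v'\mid M,Y)$. By (5) and (6),

$$\mathbb E\operatorname{tr}_d\big[(\nabla\varphi_M(Y))^2\big]\le\eta_1^2/\delta. \tag{7}$$

Given $(O,M)$, the pair $(v',Y)$ is jointly Gaussian. By Gaussian integration by parts, the $L^2$ projection of $\varphi_M(Y)$ onto affine functions of $Y$ has linear part

$$A_0=\mathbb E[\nabla\varphi_M(Y)\mid O,M].$$

The residual of this projection is also orthogonal to $v'$, because $\mathbb E[v'\mid O,M,Y]$ is affine in $Y$. Removing the residual and optimizing the constant term can only reduce the error. Thus

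$$\mathbb E\,L_1(A_0,S)\le e_{v'}(\eta_1).$$

**Step 3: Sampling the Jacobian.** The matrix $A_0$ depends on $O$ as well as on $M$, so we approximate it. Take $k=\lceil d^{5/6}\rceil$ conditionally independent copies $Y_i$ of $Y$ given $(O,M)$, and put

$$\hat A=\frac1k\sum_{i=1}^k\nabla\varphi_M(Y_i).$$

By (5), each copy carries at most $\eta_1d/2$ nats. Hence

$$I(O;\hat A)\le H(M)+k\eta_1d/2\le Rd^2+o(d^2).$$

The loss $L_1$ is quadratic in its first argument, and $\mathbb E[\hat A\mid O,M]=A_0$. Also, (2) gives $\|S\|=D_1=O(d^{2/3})$. By (7),

$$\mathbb E L_1(\hat A,S)-\mathbb E L_1(A_0,S)=\mathbb E\operatorname{tr}_d\big[(\hat A-A_0)^2(S+\eta_1^{-1}I)\big]\le\frac{(D_1+\sigma^2)\eta_1^2}{k\delta}\to0 .$$

Let $A$ be $\hat A$ with its eigenvalues clipped to $[0,1]$. Neither the information nor $L_1$ increases, and $L(A,S)\le L_1(A,S)+2\delta\sigma^4$. Letting $\delta\to0$ sufficiently slowly proves the theorem. ∎

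### B.3 Proof of Theorem 3.4

**Lemma B.1.** *Let $R>0$.*

1. *If $A$ is symmetric and $I(O;A)\le Rd^2+o(d^2)$, then $\mathbb EL(A,S)\ge\mathcal E(R)-o(1)$.*
2. *There are discrete randomized functions $A$ of $S$ with $0\preceq A\preceq I$, $H(A)\le Rd^2$ and $\mathbb EL(A,S)\le\mathcal E(R)+o(1)$.*

*Proof.* Minimizing over deterministic matrices, define

$$\Psi_d(\zeta)=\min_{0\preceq A\preceq I}\ -d^{-2}\log\mathbb E\,e^{-\zeta d^2L(A,S)}.$$

Then $\Psi_d(\zeta)\to\Psi(\zeta)$. For the upper limit, discretize the law of any $u$. For the lower limit, pass to a subsequence along which the spectral distributions of the minimizers converge.

For part 1, clip the eigenvalues of $A$. The Donsker–Varadhan inequality, applied to the law of $O$ given $A$, yields

$$I(O;A)+\zeta d^2\,\mathbb EL(A,S)\ge d^2\Psi_d(\zeta).$$

Let $d\to\infty$ and optimize over $\zeta$.

For part 2, fix $\zeta$ and a minimizer $A_*$ for $\Psi_d(\zeta)$. The variable $L(A_*,S)$ lies in $[0,1+\sigma^2]$. Split this range into intervals of length $1/d$, and choose the interval that contributes most to $\mathbb Ee^{-\zeta d^2L}$. Its right endpoint $e_*$ and the probability $p=\mathbb P(L(A_*,S)\le e_*)$ satisfy

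$$d^{-2}\log(1/p)+\zeta e_*\le\Psi(\zeta)+o(1).$$

Draw $\lceil d/p\rceil$ independent Haar conjugates of $A_*$. For each $S$, with probability at least $1-e^{-d}$, one of them has loss at most $e_*$. Hence, for some fixed codebook, selecting the best codeword gives

$$d^{-2}H(A)+\zeta\,\mathbb EL(A,S)\le\Psi(\zeta)+o(1). \tag{8}$$

Let $E_d(R)$ be the infimum of $\mathbb EL$ under the constraints in part 2. These functions are bounded and nonincreasing. Every subsequence therefore has a further subsequence converging pointwise to some $E$.

Choosing randomly between two codes averages their losses. The resulting entropy exceeds the average of their entropies by at most $\log2$. Thus $E$ is convex on $(0,\infty)$. By (8),

$$\inf_{R'>0}\{R'+\zeta E(R')\}\le\Psi(\zeta)\qquad\text{for every }\zeta>0.$$

If $E$ has a subgradient $-1/\zeta<0$ at $R$, this gives $E(R)\le(\Psi(\zeta)-R)/\zeta$. Otherwise $R$ minimizes $E$, so $E(R)\le\Psi(\zeta)/\zeta$ for all $\zeta$, and we let $\zeta\to\infty$. In both cases $E(R)\le\mathcal E(R)$. ∎

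*Proof of Theorem 3.4.* Theorem 3.3 and Lemma B.1(1) give $\inf_M\operatorname{mmse}(M)\ge\mathcal E(R)-o(1)$.

Conversely, take $A$ from Lemma B.1(2) at a rate $R'<R$. Store it together with a unit vector $\tilde o$ within distance $1/d$ of $\pm o_1$, at an extra cost of $O(d\log d)$ nats. The student forms

$$\hat p=\beta\operatorname{sign}(\langle\tilde o,y\rangle)\,\tilde o,\qquad \hat v=\hat p+A(y-\hat p),\qquad w=\gamma v_{\rm weak}+a(\hat v-sv_{\rm weak}).$$

Since $\langle o_1,y\rangle\to\beta$ in probability, $\mathbb E\|\hat p-\beta o_1\|^2\to0$. Lemma 3.2 and $0\preceq A\preceq I$ now give

$$\mathbb E\|v-\hat v\|^2=\mathbb EL(A,S)+o(1)\le\mathcal E(R')+o(1).$$

The function $\mathcal E$ is finite and convex, hence continuous on $(0,\infty)$. Let $R'\uparrow R$ and apply (1). ∎

### B.4 Proof of Theorem 4.1

**Preliminaries.** By (2),

$$\int_0^RD\asymp RD(R)\asymp R/\ell,\qquad \int_R^1D^2\le C\ell^{-1/2}.$$

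Taking $r=1$ on $(0,R)$ gives $\Phi\ge c\int_0^RD$. The bound $1-e^{-2r}\le\min(1,2r)$ gives $\Phi\le\int_0^RD+2RD(R)$. Thus

$$\Phi=\Phi(R)\asymp R/\ell\le\ell^{1/2}. \tag{9}$$

For every admissible profile $r$, Cauchy–Schwarz then gives

$$\int_0^1D\sqrt{1-e^{-2r}}\le\int_0^RD+\Big(2R\int_R^1D^2\Big)^{1/2}\le C\ell^{1/4}\sqrt\Phi. \tag{10}$$

Next, write $I-A=\frac{\sigma^2}{m+\sigma^2}(I-B)$. Expanding and using $\operatorname{tr}_dS=m$,

$$L(A,S)=\mathcal E_{\rm PCA}-\chi\operatorname{tr}_d\big[2B(S-mI)-B^2(S+\sigma^2I)\big]. \tag{11}$$

Finally, we use the Gaussian QR decomposition. Let $T$ be upper triangular and independent of everything else, with independent entries. Its entries above the diagonal are $\mathcal N(0,1/d)$, and $\sqrt d\,T_{jj}$ has the chi distribution with $d-j+1$ degrees of freedom. The columns $g_j$ of $OT$ are then independent Gaussian vectors, and

$$\mathbb E[g_jg_j^\top\mid O]=\frac{d-j+1}d\,o_jo_j^\top+\frac1d\sum_{i<j}o_io_i^\top. \tag{12}$$

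The right side is a convex combination of the first $j$ rank-one projectors.

**Upper bound on the gain.** Let $Z$ be the matrix supplied by Lemma B.1(2), and put $\bar S=\mathbb E[S\mid Z]$. Among functions $B$ of $Z$, the expected trace in (11) is maximized by

$$B=(\bar S-mI)(\bar S+\sigma^2I)^{-1}.$$

Write $b_j=\mathbb E\,o_j^\top Bo_j$ and $\bar b=\mathbb E\operatorname{tr}_dB$. The maximum is

$$G=\mathbb E\operatorname{tr}_d\big[(\bar S-mI)^2(\bar S+\sigma^2I)^{-1}\big]=\mathbb E\operatorname{tr}_d[B(S-mI)]=\frac1d\sum_jD_j(b_j-\bar b),$$

and $\mathcal E_{\rm PCA}-\mathcal E(R)\le\chi G+o(1)$.

Put $V=G/\sigma^2$. Since $\operatorname{tr}_d[B(\bar S+\sigma^2I)]=0$, we have $G=-(m+\sigma^2)\bar b$. Hence $0\le-\bar b\le V$. Since $B\succeq-(m/\sigma^2)I$, also $V\le C$.

Let $0<\epsilon\le1$. Each eigenvalue of $B$ has the form $b=(x-m)/(x+\sigma^2)$ with $x\ge0$, so $1-\epsilon b\ge\sigma^2/(x+\sigma^2)$. The inequality $\log(1-u)\ge-u-u^2/(1-u)$, valid for $u<1$, therefore gives

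$$\mathbb E\operatorname{tr}_d\log(I-\epsilon B)\ge-\epsilon\bar b-\epsilon^2V. \tag{13}$$

Apply the QR construction after sorting the columns of $O$ by decreasing $b_j$, and then restore the original labels. This permutation is deterministic, so the $g_j$ are still independent Gaussian vectors. By (12), $\mathbb E\,g_j^\top Bg_j\ge b_j$.

Put $r_j=I(g_j;Z)/d$ and $c_j=1-e^{-2r_j}$. Independence of the $g_j$ implies

$$\frac1d\sum_jr_j\le d^{-2}I(O;Z)\le R.$$

Let $Q=I-\epsilon B$. The Gaussian maximum-entropy bound, applied to $Q^{1/2}g_j$ given $Z$, yields

$$\mathbb E\,g_j^\top Qg_j\ge\exp\big(-2r_j+\mathbb E\operatorname{tr}_d\log Q\big).$$

Combining this with (13) gives $1-\epsilon b_j\ge(1-c_j)(1-\epsilon\bar b-\epsilon^2V)$. Hence

$$b_j-\bar b\le c_j/\epsilon+c_jV+\epsilon V.$$

Taking the infimum over $\epsilon\in(0,1]$, we obtain

$$b_j-\bar b\le(1+V)c_j+2\sqrt{c_jV}.$$

Multiply by $D_j/d$ and sum. The step function with values $r_j$ is an admissible profile, so (10) gives

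$$G\le(1+V)\Phi+C\ell^{1/4}\sqrt{V\Phi}.$$

Since $V=G/\sigma^2$ and $\ell$ are bounded, this first implies $G\le C\Phi$. Substituting back and using (9) yields $G\le(1+C\ell^{1/4})\Phi$.

**Lower bound on the gain.** Let $r$ be a nonincreasing admissible profile supported on $(0,\kappa]$. Suppose that

$$W=\int_0^\kappa(D-m)(1-e^{-2r})>0.$$

Use the QR construction in the original order. For $j\le\kappa d$, take independent Gaussian vectors $z_j$ and set

$$c_j=1-e^{-2r(j/d)},\qquad\tilde g_j=\sqrt{c_j}\,g_j+\sqrt{1-c_j}\,z_j,\qquad P=\sum_{j\le\kappa d}\tilde g_j\tilde g_j^\top.$$

Then $I(O;P)\le d\sum_jr(j/d)\le Rd^2$. Since the $D_j$ are nonincreasing, (12) gives

$$W_d:=\mathbb E\operatorname{tr}_d[P(S-mI)]\ge\frac1d\sum_{j\le\kappa d}c_j(D_j-m)\longrightarrow W.$$

The $\tilde g_j$ are independent Gaussian vectors. Hence $\|P\|$ exceeds $(1+\sqrt\kappa)^2$ by a fixed amount only with exponentially small probability. Using $P^2\preceq\|P\|P$ and $\|S\|\le d$,

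$$\mathbb E\operatorname{tr}_d[P^2(S+\sigma^2I)]\le(1+\sqrt\kappa)^2\big(W_d+\kappa(m+\sigma^2)\big)+o(1).$$

In (11), take $B$ to be the best deterministic multiple of $P$. Lemma B.1(1) yields

$$\mathcal E_{\rm PCA}-\mathcal E(R)\ge\frac{\chi W^2}{(1+\sqrt\kappa)^2\big(W+\kappa(m+\sigma^2)\big)}. \tag{14}$$

Suppose first that $\ell$ is small, and put $\epsilon=\ell^{1/2}$. Start with the water-filling profile. Replace its tail $\{r<\epsilon\}$ by a block of height $\epsilon$ with the same integral, placed at the start of that tail. This does not decrease $\int Dr$. Since $1-e^{-2\epsilon}\ge2\epsilon(1-\epsilon)$ and $1-e^{-2r}\le2r$, the new profile has objective at least $(1-\epsilon)\Phi$. By (9),

$$\kappa\le R/\epsilon\le\min(\ell,\,C\ell^{1/2}\Phi),\qquad W\ge(1-\epsilon)\Phi-2R\ge(1-C\ell^{1/2})\Phi.$$

Thus the right side of (14) is at least $(1-C\ell^{1/2})\chi\Phi$. This proves both lower bounds when $\ell$ is below a small constant $\ell_0$.

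For $\ell\ge\ell_0$, it suffices to show that $\mathcal E_{\rm PCA}-\mathcal E(R)\ge cR$. Apply (14) at rate $1$, with $r=2$ on $(0,\frac12]$. Then

$$W=\frac{1-e^{-4}}2\int_0^{1/2}\big(D(x)-D(x+\tfrac12)\big)\,dx\ge c.$$

Indeed, the integrand is nonnegative, and the first estimate in (2) bounds it below uniformly for small $x$. So $\mathcal E_{\rm PCA}-\mathcal E(1)\ge c$.

The function $\mathcal E_{\rm PCA}-\mathcal E$ is concave. It is also nonnegative, by Lemma B.1(1) with $B=0$. Hence it is at least $cR$ on $(0,1]$. ∎

### B.5 Proof of Corollary 4.2

Parametrize an eigenvalue $x$ by $z^2=\alpha\lambda(q_0-x)$, so that $D=(1+\lambda)/(t^2+z^2)$. The Marchenko–Pastur density is

$$\frac{\alpha\sqrt{(q_0-x)\big(x-(1-\alpha^{-1/2})^2\big)}}{2\pi x}.$$

As $t,z\to0$, the measure $\nu$ is therefore asymptotic to $2z^2\,dz/(\pi(1+\lambda)^2)$.

Water-filling is active on an interval $z\le H$, and $H\to0$ as $R\to0$. Integration by parts gives

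$$R\sim\frac1{\pi(1+\lambda)^2}\int_0^Hz^2\log\frac{t^2+H^2}{t^2+z^2}\,dz=\frac2{3\pi(1+\lambda)^2}\int_0^H\frac{z^4}{t^2+z^2}\,dz .$$

Thus $H/\varepsilon\to h(\tau)$. Similarly,

$$\Phi\sim\frac2{\pi(1+\lambda)}\int_0^H\Big(\frac{z^2}{t^2+z^2}-\frac{z^2}{t^2+H^2}\Big)dz\sim\frac{2\varepsilon}{\pi(1+\lambda)}\Big[h-|\tau|\arctan\frac h{|\tau|}-\frac{h^3}{3(\tau^2+h^2)}\Big].$$

The bracket equals $F(\tau)-\pi\tau_+$. On the other hand,

$$1-s^2-\mathcal E_{\rm PCA}=\frac{\sigma^4\beta^2}{(1+\sigma^2)(m+\sigma^2)},\qquad\frac{\beta^2}\varepsilon\to\frac{2\tau_+}{1+\lambda}.$$

Both $\chi$ and the coefficient of $\beta^2$ here tend to $(1-s^2)^2$. Adding the two contributions, by Theorems 3.4 and 4.1, proves the first claim. The second follows from $h(0)=1$ and $F(0)=2/3$.

Finally, the equation for $h$ reads

$$h^3-3\tau^2h+3|\tau|^3\arctan(h/|\tau|)=1.$$

Hence $h=1+\tau^2-\frac\pi2|\tau|^3+O(\tau^4)$, which gives the expansion in Remark 2. ∎
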